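# Variance Threshold Complexity Determines the Minimax Regret of Active Multi-group Mean Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner spreads $T$ samples over $d$ groups to minimize the $p$-norm of the uncertainty indices $\sigma_k^2/n_k$. We determine how the minimax regret depends on the hypothesis class. For every dominated class with bounded variances, every $p\in[1,\infty]$ and every $T\ge 2d$, the regret is a sum of one-arm testing quantities, which we call the *Variance Threshold Complexity* (VTC). The characterization holds up to universal constant factors in the regret and the budget, and a rounding term $d/T$. It needs no smoothness, tail condition or lower bound on the variances. For convex classes, the VTC is an explicit modulus of continuity of the variance. This yields sharp rates under any moment condition of order above two. For example, bounded data have regret of order $(d\min\{p,\log T\}/T)^{p/(2p+1)}$. The proof shows that the non-additive regret splits across arms, and builds an optimal-order policy from threshold tests.

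**Keywords:** active learning, multi-armed bandits, minimax regret, modulus of continuity, heavy tails.

## 1. Introduction

An experiment that reports on several groups must decide, as data arrive, which group to sample next. Noisier groups need more samples, but the noise levels have to be learned from the same budget. The cost of this learning depends on what is assumed about the distributions. Aznag, Cummings and Elmachtoub (2026) proposed to measure it by the Variance Local Curvature (VLC), for which they state a lower bound. They asked for a measure that also covers very rich and very rigid classes, and for an extension to other objectives. We give such a measure, with matching upper and lower bounds.

**Model.** There are $d\ge2$ arms. Arm $k$ has an unknown distribution $D_k$ in a known class $\mathcal H_k$ of distributions on $\mathbb R$. We write $\sigma(P)$ for the standard deviation of $P$ and assume
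$$\bar\sigma_k:=\sup_{P\in\mathcal H_k}\sigma(P)\in(0,\infty).$$
A policy $\pi$, possibly randomized, makes $T$ adaptive pulls and ends with counts $\boldsymbol n$. Fix $p\in[1,\infty]$ and put $\kappa:=1+1/p$. With the convention $0/0=0$, the risk and its minimum over real allocations are
$$R(\boldsymbol n;\boldsymbol\sigma):=\big\|(\sigma_k^2/n_k)_k\big\|_p,\qquad R^\star(\boldsymbol\sigma)=\frac1T\Big(\sum_k\sigma_k^{2/\kappa}\Big)^{\kappa}.\tag{1.1}$$
The second formula follows from Hölder's inequality. The case $p=\infty$ is the max-risk objective. We study the minimax regret
$$\mathcal V_T:=\inf_\pi\ \sup_{\boldsymbol D\in\mathcal H_1\times\dots\times\mathcal H_d}\frac{\mathbb E\,R(\boldsymbol n;\boldsymbol\sigma(\boldsymbol D))-R^\star(\boldsymbol\sigma(\boldsymbol D))}{R^\star(\bar{\boldsymbol\sigma})}.$$

**Global and local problems.** If all $\mathcal H_k$ equal one class $\mathcal H$, then $\mathcal V_T$ is the worst-case excess risk over $\mathcal H^d$, in scale-free units. To localize at a profile $\boldsymbol\sigma$, take
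$$\mathcal H_k=\{P\in\mathcal H:\ |\sigma(P)^2/\sigma_k^2-1|\le\rho\}.$$
On this box, $\mathcal V_T$ is within a factor $(1+\rho)/(1-\rho)$ of the minimax value of the normalized regret of Aznag et al. (2026), which divides by $R^\star(\boldsymbol\sigma(\boldsymbol D))$.

**Notion of sharpness.** We seek bounds that hold at finite horizons, with constants independent of $d$, $T$, $p$ and the classes. We allow a constant factor in the budget as well as in the regret.

### 1.1. Our Contributions

1. *A characterization for general classes.* Theorem 2.1 bounds $\mathcal V_T$ above and below by the sum of the VTCs of the arms. It covers a common class for every $p$, and arbitrary arm-specific classes for $p=\infty$. For finite $p$ with arm-specific classes, we assume that no arm takes more than half of the oracle budget at $\bar{\boldsymbol\sigma}$ (Section 2).

2. *An explicit formula for convex classes.* Theorem 3.1 reduces the VTC to an optimization over pairs of distributions. Corollary 3.2 evaluates it for moment classes, with no logarithmic gaps. Proposition 3.3 shows that convexity cannot be dropped, and that the VLC does not determine the regret (Section 3).

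3. *A direct-sum principle for non-additive regret.* Under independent priors, the regret is at least a constant times a sum of one-arm losses. This reduces the lower bound to $d$ binary tests (Section 4).

### 1.2. Related Work

The problem originates with Antos et al. (2010) and Carpentier et al. (2011), who treat bounded and sub-Gaussian arms and measure the largest mean squared error. Aznag et al. (2023, 2025) study the objective (1.1). They analyze the policy Variance-UCB in terms of externally supplied confidence widths, and give lower bounds on particular families. Aznag et al. (2026) is the closest work on general classes.

Two papers identify the effect of small variances. For $p=1$ and equal weights, Carpentier and Munos (2012) obtain the rate $(d/T)^{1/3}$, in our units, up to a logarithmic factor. They conjecture a lower bound for unequal weights. For the worst-group problem, Pandey and Kumar (2026) obtain excess risk $\tilde O(\sqrt{\log\sigma_{\min}^{-1}}\,T^{-3/2})$ for sub-Gaussian arms and $\tilde O(\sigma_{\min}^{-1}T^{-3/2})$ under a fourth moment bound. Their lower bounds nearly match for constant $d$. Both effects appear as special cases of our formula.

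Several tools are borrowed. Building estimators from tests, and describing their risk by a Hellinger modulus, follows Donoho and Liu (1991); see also Juditsky and Nemirovski (2009) and Polyanskiy and Wu (2019). Tensorization of affinities over convex sets is due to Le Cam (1986). Pensia et al. (2024) match the order of a Hellinger divergence to asymmetric error levels. Regret-weighted tests appear in Manski (2004). Our comparison of a maximum with a sum adapts Lai and Robbins (1976) and the median threshold of Samuel-Cahn (1984). Fixing half of the arms in a lower bound is also done by Carpentier and Munos (2012).

### 1.3. Paper Structure and Notation

**Paper structure.** Section 2 defines the VTC and states the main theorem. Section 3 treats convex classes, and Section 4 outlines the argument. Appendix A proves the main theorem from four lemmas. Appendix B contains the remaining proofs.

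**Notation.** The constants $c,C>0$, and those hidden in $\lesssim,\gtrsim,\asymp$, are universal unless stated otherwise. We write $y_+=\max(y,0)$ and $q=p+1$. The law of $N$ independent samples from $P$ is $P^N$. A class is *dominated* if its members have densities with respect to one $\sigma$-finite measure. It is *convex* if it is closed under finite mixtures.

## 2. Variance Threshold Complexity and Main Theorem

Define the *demand* of a distribution, the largest demand of arm $k$, and the largest total demand of the other arms:
$$x(P):=\frac{\sigma(P)^{2/\kappa}}{Z},\qquad m_k:=\frac{\bar\sigma_k^{2/\kappa}}{Z},\qquad b_k:=1-m_k,\qquad\text{where } Z:=\sum_j\bar\sigma_j^{2/\kappa}.$$
The oracle allocates in proportion to demand. Planning for demand $u>0$ when the truth is $x$ causes *waste* $W$ or *shortage* $S$. For $p=\infty$, set
$$W(u,x):=(u-x)_+,\qquad S(u,x):=(x/u-1)_+.$$
For $p<\infty$, let $B(u,x):=x^q/u^p-qx+pu\ge0$ and $f(y):=(1+y)^{1/p}-1$, and set
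$$W(u,x):=\mathbf 1\{x\le u\}\,B(u,x)/p,\qquad S(u,x):=\mathbf 1\{x>u\}\,f(B(u,x)).$$
The loss of arm $k$ is $\ell_k:=W+b_kS$.

**Definition 2.1 (Variance Threshold Complexity).** Fix a real $T>0$ and a threshold $w\in(0,m_k)$. A test $\varphi$, possibly randomized, sees $\lfloor Tw/(w+b_k)\rfloor$ samples from $P\in\mathcal H_k$. It should answer *high* if $x(P)>w$ and *low* otherwise. Put
$$\mathrm{risk}_w(\varphi,P):=\ell_k(w,x(P))\,\Pr\nolimits_P(\varphi\text{ errs}).$$
With $\mu$ ranging over finitely supported priors on $\mathcal H_k$, define
$$\mathrm{VTC}_k(T):=\sup_w\sup_\mu\inf_\varphi\mathbb E_{P\sim\mu}\,\mathrm{risk}_w(\varphi,P),\qquad \mathrm{VTC}^+_k(T):=\sup_w\inf_\varphi\sup_P\mathrm{risk}_w(\varphi,P).$$

The VTC is thus the cost of deciding whether the demand exceeds $w$, using only the samples that demand $w$ would earn. Both versions are nonincreasing in $T$.

**Remark 2.1 (The two versions).** If $\mathcal H_k$ is dominated, then $\mathrm{VTC}_k=\mathrm{VTC}_k^+$. The tests then form a weak-$*$ compact convex subset of $L^\infty$. The averaged risk is affine and continuous in the test, and affine in the prior. By the minimax theorem (Fan 1953), the infimum and supremum commute.

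### 2.1. Main Result

**Theorem 2.1 (Characterization of the minimax regret).** *Let $T\ge2d$ and $p\in[1,\infty]$. If $p<\infty$, assume $\max_km_k\le1/2$. Then*
$$c\sum_{k=1}^d\mathrm{VTC}_k(2T)\ \le\ \mathcal V_T\ \le\ C\Big(\sum_{k=1}^d\mathrm{VTC}^+_k(T/28)+\frac dT\Big).$$
*For dominated classes, $\mathrm{VTC}^+_k$ can be replaced by $\mathrm{VTC}_k$.*

For a common class we have $m_k=1/d$, so the condition on $m_k$ holds automatically.

### 2.2. Discussions

**The rounding term.** The term $d/T$ cannot be removed in general. If the variances are known and equal, the VTC is zero. Yet for $p=\infty$ and $T\equiv-1\pmod d$, every integer allocation has regret at least $(d-1)/T$.

**Structure of good policies.** Our policy examines each arm in isolation and then spends the remaining budget in one batch. Further coordination between arms improves only the constants and the rounding term.

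**Degenerate curvature.** The VLC presupposes that divergence grows quadratically with a change of variance. The VTC presupposes no growth law, so Theorem 2.1 also applies when the curvature is zero or infinite.

## 3. VTC for Convex Classes

### 3.1. VTC and a Modulus of Continuity

Let $A_t(P,Q):=\int dP^{1-t}dQ^t$. For a demand $v>0$ and a gap $g>0$, put
$$\psi(v,g):=\min\Big\{g,\frac{pg^2}v\Big\},\qquad L(v,g):=\min\Big\{\frac{pg}v,\log\frac1v\Big\},\qquad t(v,g):=\frac1{2+L(v,g)}.$$
We set $\psi(v,0)=0$, and use $L$ and $t$ only for $v\le1$. The function $\psi$ is the cost of a gap, and $L$ measures how much worse shortage is than waste.

**Definition 3.1 (Variance modulus).** Let $P,Q\in\mathcal H_k$ have $v=x(Q)$ and $g=x(Q)-x(P)>0$. Call the pair *$T$-confusable* if
$$Tv\,\big(1-A_{t(v,g)}(P,Q)\big)\le1.$$
Let $\mathrm{Mod}_k(T)$ be the supremum of $\psi(v,g)$ over such pairs, with $\sup\emptyset=0$.

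**Theorem 3.1.** *Let $m_k\le1/2$. For every class, $\mathrm{VTC}_k(T)\gtrsim\mathrm{Mod}_k(20T)$. For every convex class, $\mathrm{VTC}_k(14T)\lesssim\mathrm{Mod}_k(T)+1/T$. Hence, for convex dominated classes with $\max_km_k\le1/2$ and $T\ge2d$,*
$$\sum_k\mathrm{Mod}_k(40T)\ \lesssim\ \mathcal V_T\ \lesssim\ \sum_k\mathrm{Mod}_k(T/392)+\frac dT.$$

### 3.2. Sharp Rates Under Moment Conditions

For $r\in(2,\infty]$ and $s\in[0,1/2]$, put $\gamma:=1-2/r$ and consider
$$\mathcal H_k=\{P:\ \|X\|_{L^r(P)}\le\bar\sigma_k,\ \ \sigma(P)^2\ge s\bar\sigma_k^2\}.$$

**Corollary 3.2.** *Assume $2/T\le m_k\le1/2$ for all $k$. The following hold with constants depending only on $r$.*

*(a) If $s=0$, then for every $p\in[1,\infty]$, with $\Lambda:=\min\{p,\log T\}$,*
$$\mathcal V_T\asymp\sum_km_k\min\Big\{1,\Big(\frac{\Lambda}{Tm_k}\Big)^{\gamma/(\gamma+\kappa)}\Big\}.$$

*(b) If $s>0$, $p=\infty$, and $\xi_k:=\dfrac{\log(1/(sm_k))}{Tsm_k}\le s^{1/\gamma}$ for all $k$, then*
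$$\mathcal V_T\asymp\sum_km_k\,\xi_k^\gamma\quad(r\le4),\qquad \mathcal V_T\asymp s^{1-1/(2\gamma)}\sum_km_k\sqrt{\xi_k}\quad(r\ge4).$$

**Table 1.** Minimax regret for a common class and large $T$.

| Class | Floor $s$ | $p$ | Order of $\mathcal V_T$ |
|---|---|---|---|
| Bounded | $0$ | any | $(d\Lambda/T)^{p/(2p+1)}$ |
| Bounded | $0$ | $\infty$ | $\sqrt{d\log T/T}$ |
| Bounded | $>0$ | $\infty$ | $\sqrt{d\log(d/s)/T}$ |
| Fourth moment | $>0$ | $\infty$ | $\sqrt{d\log(d/s)/(sT)}$ |
| $r$-th moment | $0$ | $\infty$ | $(d\log T/T)^{(r-2)/(2r-2)}$ |
| $r$-th moment, $r\le4$ | $1/2$ | $\infty$ | $(d\log d/T)^{1-2/r}$ |

The second row matches the leading term of Variance-UCB (Aznag et al. 2025), including its logarithm. The third and fourth rows show the dependence on the smallest variance found by Pandey and Kumar (2026), now sharp in $d$ and in all logarithms.

For $p=1$ and bounded data, part (a) gives $T^{-1/3}\sum_km_k^{2/3}$. Within our range of weights, this is the lower bound conjectured after Theorem 5 of Carpentier and Munos (2012), together with a matching upper bound.

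**Remark 3.1 (Comparison with the VLC bound).** Take $p=\infty$ and centered Gaussian arms with variances in $[\bar\sigma_k^2/2,\bar\sigma_k^2]$. The upper-bound proof of (b), applied to their convex hulls with $r=4$, gives $\mathcal V_T\lesssim\sum_k\sqrt{m_k\log(1/m_k)/T}$ for large $T$. Suppose $d-2$ arms have $m_k=d^{-3}$ and the other two share the rest equally. This bound is then $O(T^{-1/2})$, whereas the expression in Theorem 2.1 of Aznag et al. (2026) has order $\sqrt{d/T}$. So that expression is not a lower bound on these boxes with a constant independent of $d$. We do not use it.

**Proposition 3.3 (Convexity is needed).** *There is a countable class $\mathcal H$ with $\mathrm{Mod}_k(T)=0$ and $\mathcal V_T\ge c$ for all $T\ge4d$. After adding the centered Gaussians of variance at most $1$, the class has the Gaussian VLC at every $\sigma\in(0,1)$, and still $\mathcal V_T\ge c$.*

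## 4. Proof Outline

**Overview.** The arms interact through the norm and through the shared budget. We remove both interactions at constant cost.

**(i) Splitting the regret.** The regret of a proportional allocation is always at most a constant times $\sum_k\ell_k$. The reverse fails pointwise, since a maximum pays only once for several shortages. It holds on average when the demands are independent. We set a common level at the median of the realized risk. With probability at least $1/2$, the other arms have little shortage at this level, and a shortage on arm $k$ is then paid in full, up to a constant.

**(ii) Paying for exploration.** Each arm climbs a ladder of thresholds until a test answers *low*. The test at $w$ uses a number of samples proportional to the allocation that demand $w$ earns. All exploration therefore fits inside the final allocation. Majority votes make the errors summable over the ladder, which avoids logarithmic losses.

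**From the two ideas to the bound.** The ladder turns tests into a policy. Conversely, under a product prior the demands stay independent given the data, so idea (i) turns any policy into tests.

## 5. Conclusions

The minimax regret of adaptive allocation is governed by one-arm threshold tests and, for convex classes, by pairs of distributions. This answers the question of Aznag et al. (2026) on degenerate curvature, and their question on other objectives for the family of $p$-norms.

Three cases remain outside our results: a dominant arm when $p<\infty$, sets of instances that are not products, and instance-normalized regret when the overall scale is unrestricted. Our policy also relies on near-optimal tests, which need not be efficiently computable for an arbitrary class.

## Appendix A. Proof of Theorem 2.1

For weights $\boldsymbol u$ and demands $\boldsymbol x$, write $U=\sum_ku_k$, $X=\sum_kx_k$ and
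$$F(\boldsymbol u,\boldsymbol x):=U\,\big\|(x_k^\kappa/u_k)_k\big\|_p-X^\kappa\ \ge0.$$
This function is unchanged when $\boldsymbol u$ is rescaled. By (1.1), the realized regret of a policy is $F(\boldsymbol n,\boldsymbol x)$.

### A.1. The one-arm loss

**Lemma A.1.** *The functions $W$ and $S$ do not decrease when either argument moves away from the other, and $W(u,\cdot)$ is $2$-Lipschitz. Moreover:*

*(i) If $0\le x\le u$, then $\psi(u,u-x)/4\le W(u,x)\le\psi(u,u-x)$.*

*(ii) If $0<u<x\le1$, then $S(u,x)\gtrsim\psi(x,x-u)\,e^{L(x,x-u)/2}$.*

*(iii) If $x=(1+\delta)u>u$, then $S(u,x)\le\max(1,u)\big((1+\delta)^\kappa-1\big)$. For $p<\infty$, also $S(u,x)\le up\delta^2e^{p\delta}$.*

### A.2. From tests to allocations

In the next two lemmas, the hypotheses of Theorem 2.1 are in force.

**Lemma A.2 (Subadditivity).** *If $0<u_k\le m_k$ for all $k$, then $F(\boldsymbol u,\boldsymbol x)\le6\sum_k\ell_k(u_k,x_k)$.*

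**Lemma A.3 (Ladder).** *Let $\varepsilon>\mathrm{VTC}_k^+(T/28)$. There is a sequential procedure on arm $k$ that returns $u\in(0,m_k]$ after at most $\frac T2\frac u{u+b_k}$ samples, and satisfies $\mathbb E_P\,\ell_k(u,x(P))\lesssim\varepsilon$ for all $P\in\mathcal H_k$.*

### A.3. From allocations to tests

**Lemma A.4 (Direct sum).** *Let $x_0\ge1/2$ be a constant. Let $x_1,\dots,x_K\ge0$ be independent and finitely supported, with $\sum_{k\ge0}x_k\le1$. Let $(\lambda_0,\dots,\lambda_K)$ be a fixed positive probability vector with $\bar F:=\mathbb EF(\boldsymbol\lambda,\boldsymbol x)<1/4$. Let $z$ be the smallest median of $\Phi:=\|(x_k^\kappa/\lambda_k)_{k\ge0}\|_p^{1/\kappa}$. Then $z\ge1/2$ and*
$$\sum_{k\ge1}\mathbb E\,(W+S)(z\lambda_k,x_k)\lesssim\bar F.$$

### A.4. Putting everything together

**Step 1: the upper bound.** Run Lemma A.3 on each arm, with parameter $\varepsilon_k$ and output $u_k$. Since $U\le u_k+b_k$ and $T\ge2d$, arm $k$ has used at most $(T-d)u_k/U$ samples. Raise its count to $\lceil(T-d)u_k/U\rceil$. These counts sum to at most $T$, and any remaining pulls are arbitrary. Then
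$$F(\boldsymbol n,\boldsymbol x)\le\tfrac T{T-d}\big(F(\boldsymbol u,\boldsymbol x)+X^\kappa\big)-X^\kappa\le2F(\boldsymbol u,\boldsymbol x)+2d/T.$$
Apply Lemmas A.2 and A.3, and let $\varepsilon_k\downarrow\mathrm{VTC}_k^+(T/28)$.

**Step 2: a product prior.** Fix a policy and a proper subset $G$ of the arms. For each $k\in G$, fix a threshold $w_k$ and draw $D_k$ from a finitely supported prior $\mu_k$, independently. Give each arm $j\notin G$ a fixed distribution with demand at least $(1-\eta)m_j$.

Let $\boldsymbol x$ be the demand vector with these last coordinates replaced by $m_j$. The true regret is at least $(1-\eta)^2F(\boldsymbol n,\boldsymbol x)-2\eta$. Since $\eta>0$ is arbitrary, it suffices to bound $\mathbb EF(\boldsymbol n,\boldsymbol x)$ from below, uniformly in $\eta$.

Merge the arms outside $G$ into an arm $0$, with $x_0=\sum_{j\notin G}m_j$ and $n_0=\sum_{j\notin G}n_j$. By the oracle formula in (1.1), merging does not increase $F$. Put $\lambda_k=n_k/T$.

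**Step 3: extracting tests.** Suppose $\sum_{k\in G}m_k\le1/2$. The likelihood of the transcript factorizes over arms, so the demands are independent given the transcript. Let $\bar F$ be the conditional expectation of $F(\boldsymbol\lambda,\boldsymbol x)$.

- If $\bar F\ge1/4$, answer *high* for every $k\in G$. The total loss from errors is at most $\sum_kw_k\le2\bar F$.
- If $\bar F<1/4$, take $z$ from Lemma A.4, and answer *high* for $k$ exactly when $z\lambda_k>w_k$. Arms with $\lambda_k=0$ have $x_k=0$ almost surely, incur no error, and are omitted from the lemma. For the others, monotonicity shows that an error implies $\ell_k(w_k,x_k)\le(W+S)(z\lambda_k,x_k)$.

Averaging over the transcript gives
$$\sum_{k\in G}\mathbb E\big[\ell_k(w_k,x_k)\mathbf 1\{\text{answer }k\text{ is wrong}\}\big]\lesssim\mathbb EF(\boldsymbol n,\boldsymbol x).$$

Since $z\ge1/2$ and $w_k+b_k\le1$, the answer *low* implies $n_k\le N_k:=\lfloor2Tw_k/(w_k+b_k)\rfloor$. So answer $k$ can be computed from $N_k$ samples of $D_k$: simulate the other arms and the policy, and answer *high* if the policy requests more samples of arm $k$. This is a valid test in Definition 2.1 at budget $2T$. Taking suprema over the $w_k$ and $\mu_k$ yields
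$$\mathcal V_T\gtrsim\sum_{k\in G}\mathrm{VTC}_k(2T).\tag{A.1}$$

**Step 4: covering all arms.** The arms with $m_k\le1/2$ can be split into at most three groups, each of total weight at most $1/2$. To see this, start from singletons, and merge the two lightest groups while at least four remain. Apply (A.1) to each group.

At most one arm has $m_k>1/2$, and then $p=\infty$. Take $G=\{k\}$, drop the index $k$, and answer *high* exactly when $\lambda>w/(w+b)$. This test uses $\lfloor Tw/(w+b)\rfloor$ samples. We have
$$F\ge\max\{x/\lambda,\ b/(1-\lambda)\}-x-b.$$
A wrong *high* gives $F\ge w-x$, and a wrong *low* gives $F\ge b(x/w-1)$. Hence $\mathcal V_T\ge\mathrm{VTC}_k(T)\ge\mathrm{VTC}_k(2T)$. Adding at most four inequalities completes the proof. ∎

## Appendix B. Proofs of Technical Lemmas and of Section 3

For $p<\infty$, the function $f$ is increasing, concave and subadditive, and $\log(1+y)\le pf(y)\le y$.

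### Proof of Lemma A.1

For $p=\infty$ the claims are immediate, with (ii) following from $S\ge(x-u)/x$. Let $p<\infty$. Monotonicity and the Lipschitz bound follow from
$$\partial_uB=p\big(1-(x/u)^q\big),\qquad\partial_xB=q\big((x/u)^p-1\big).$$

(i) For $x=(1-\delta)u$, we have $W=\kappa u\int_0^\delta(1-(1-y)^p)\,dy$. The integrand lies between $\frac12\min(1,py)$ and $py$. So $\frac14u\delta\min(1,p\delta)\le W\le up\delta^2$. Also $W\le u-x$, because $x^q/u^p\le x$.

(ii) Put $\zeta=p(x-u)/x$. For all $x>u>0$,
$$B(u,x)=x\big((1-\zeta/p)^{-p}-1-\zeta\big)\ge x(e^\zeta-1-\zeta).\tag{B.1}$$
Let $L=L(x,x-u)\le\zeta$ and $x'=xe^{L/2}\le1$. By concavity,
$$pS\ge\log(1+B)\ge x'\log(1+B/x')\ge x'\log\big(1+e^{-\zeta/2}(e^\zeta-1-\zeta)\big)\gtrsim x'\min(\zeta,\zeta^2).$$
The last step holds because the logarithm is positive and continuous, and behaves like $\zeta^2/2$ at zero and $\zeta/2$ at infinity. The right side equals $p\,\psi(x,x-u)e^{L/2}$.

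(iii) The first bound follows from $B\le u((1+\delta)^q-1)$ and $f(uy)\le\max(1,u)f(y)$. For the second, use $S\le B/p=\kappa u\int_0^\delta((1+y)^p-1)\,dy$ and $(1+y)^p-1\le pye^{p\delta}$. ∎

### Proof of Lemma A.2

For $p=\infty$,
$$F\le U-X+U\sum_k(x_k/u_k-1)_+=\sum_k\big[(u_k-x_k)_++(U-u_k)(x_k/u_k-1)_+\big],$$
and $U-u_k\le b_k$.

For $p<\infty$, we first check that for $a,y\ge0$,
$$(a+y)^{1/p}\le1+(a-1)/p+3f(y).\tag{B.2}$$
If $a\ge1$, use that the $p$-th root has slope at most $1/p$ on $[1,\infty)$. If $y\le1$, use its tangent at $1$ and $y/p\le2f(y)$. If $a<1<y$, use $(a+y)^{1/p}\le1+f(y)$ and $1/p\le2f(y)$.

Let $\bar W=\sum_kW(u_k,x_k)$ and $\beta=\sum_{k:x_k>u_k}B(u_k,x_k)$. Then
$$\sum_kx_k^q/u_k^p=Ua+\beta,\qquad\text{where } Ua:=p\bar W+qX-pU.$$
Here $a\ge0$, because $B(u,x)\le x^q/u^p$ when $x>u$. By (B.2),
$$F+X^\kappa=U^\kappa(a+\beta/U)^{1/p}\le\big[U^\kappa+\kappa U^{\kappa-1}(X-U)\big]+U^{1/p}\bar W+3U^\kappa f(\beta/U).$$
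The bracket is at most $X^\kappa$ by convexity. Since $U\le1$, we have $U^\kappa f(\beta/U)\le f(\beta)\le\sum_kS(u_k,x_k)$. The lemma follows from $b_k\ge1/2$. ∎

### Proof of Lemma A.3

Drop the index $k$ and write $x=x(P)$. For each $w\in(0,m)$, choose a test at budget $T/28$ with worst-case risk at most $\varepsilon$. Apply it to the first seven disjoint blocks of samples and take a majority vote. The vote errs only if four blocks err, so
$$\Pr\nolimits_P(\text{vote at }w\text{ errs})\le35\,\big(\varepsilon/\ell(w,x)\big)^4.\tag{B.3}$$
Samples are reused across thresholds.

Below we specify rungs $0=w_0<w_1<\cdots$. Let $J$ be the first index with $w_J\ge m$. Vote at $w_1,\dots,w_{J-1}$ in order, and stop at the first index $I$ whose vote is *low*. Set $I=J$ if there is none.

In both cases below, every tested rung is at most $2u$. The number of samples is therefore at most $7\cdot\frac T{28}\cdot\frac{2u}{u+b}$, as required. Let $a\ge1$ be the first index with $x\le w_a$.

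**Case $p=\infty$.** Put $\delta=\min(1,\varepsilon/b)$, $w_i=(1+\delta)w_{i-1}+\varepsilon$, and $u=\min(w_{I-1}+\varepsilon,m)$. Write $\ell_i=\ell(w_i,x)$. Since $w_i\le(1+\delta)(w_{i-1}+\varepsilon)$ and $b\delta\le\varepsilon$:

- If $I=a$, then $\ell(u,x)\le\varepsilon$.
- If $I>a$, then vote $I-1$ erred and $\ell(u,x)\le\varepsilon+\ell_{I-1}$.
- If $I<a$, then vote $I$ erred and $\ell(u,x)=(w_I/u)\ell_I+b(w_I/u-1)\le2\ell_I+\varepsilon$.

By (B.3),
$$\mathbb E\,\ell(u,x)\le3\varepsilon+70\varepsilon\sum_{1\le i<J:\ \ell_i>\varepsilon}(\varepsilon/\ell_i)^3.$$
On each side of $x$, the values $\ell_i$ that exceed $\varepsilon$ are $\varepsilon$-separated. Above $x$ this is clear. Below $x$, it follows from $\ell_{i-1}-\ell_i\ge\delta(\ell_i+b)\ge\varepsilon$. So the sum is at most $2\sum_{j\ge1}j^{-3}$.

**Case $p<\infty$.** Put $w_i=\varepsilon i(1+i/p)$ and $u=\min(w_I,m)$. For $0\le i<j$,
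$$w_j-w_i=\varepsilon(j-i)\frac{p+i+j}p,\qquad\frac{p(w_j-w_i)^2}{w_j}=\varepsilon(j-i)^2\frac{(p+i+j)^2}{j(p+j)}.$$
Both expressions are at least $\varepsilon(j-i)$. Bounding the first when $j\le p$ and the second when $j>p$ gives
$$\varepsilon(j-i)\le\psi(w_j,w_j-w_i)\le9\varepsilon(j-i)^2.$$

Suppose $I=a+j$ with $j\ge0$. By Lemma A.1(i), the loss is at most $W(w_{a+j},w_{a-1})\le9\varepsilon(j+1)^2$. For $j\ge2$, this event requires an error at $w_{a+j-1}$, where $\ell(w_{a+j-1},x)\ge\varepsilon(j-1)/4$. Its probability is thus $O((j-1)^{-4})$, and these events contribute $O(\varepsilon)$ in total.

Suppose $I=a-j$ with $j\ge1$. Then the vote at $u=w_{a-j}$ erred. With $l=\ell(w_{a-j},x)$, the contribution is at most $\min\{l,35\varepsilon^4/l^3\}$, which is always $O(\varepsilon)$. For $j\ge2$, Lemma A.1(ii) and $b\ge1/2$ give $l\ge bS(w_{a-j},w_{a-1})\gtrsim\varepsilon(j-1)$. These contributions also sum to $O(\varepsilon)$. ∎

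### Proof of Lemma A.4

Here $F=\Phi^\kappa-X^\kappa$ and $\Phi\ge X\ge1/2$. Hence $z\ge1/2$ and $\Phi-X\le2F$. From $\mathbb E\Phi^\kappa\le5/4$ we get $z\le5/2$. From $\Phi^\kappa\ge x_0^\kappa/\lambda_0$ we get $\lambda_0\ge1/5$. Put $z_0=x_0/\lambda_0\in[1/2,5]$. Write $W_k$ and $S_k$ for the losses at $(z\lambda_k,x_k)$.

**Case $p=\infty$.** Now $F=\sum_{k\ge0}(\Phi\lambda_k-x_k)$ has nonnegative terms. So $0\le\Phi-z_0\le5F$, and Markov's inequality gives $0\le z-z_0\le10\bar F$. Therefore
$$\sum_kW_k\le F+(z-\Phi)_+\le F+10\bar F.$$
The event $E_k=\{x_j\le z\lambda_j\text{ for all }j\ne k\}$ is independent of $x_k$ and has probability at least $1/2$. At most one term $S_k\mathbf 1_{E_k}$ is nonzero, so
$$\sum_kS_k\mathbf 1_{E_k}\le(\Phi/z-1)_+\le10F.$$
Thus $\sum_k\mathbb ES_k\le20\bar F$.

**Case $p<\infty$.** Since $\Phi^q=\sum_{k\ge0}x_k^q/\lambda_k^p$, for every $y>0$,
$$\sum_{k\ge0}B(y\lambda_k,x_k)=B(y,\Phi)+q(\Phi-X).\tag{B.4}$$

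*Step 1: $\Phi$ is close to its median.* Let $\psi_1(\delta)=\min(\delta,p\delta^2)$. Taking $y=\Phi$ in (B.4) and keeping only $k=0$ gives $B(\Phi,z_0)/p\le20F$. We claim that
$$\psi_1(|\Phi-z_0|)\lesssim F.$$
For $z_0\le\Phi\le10$, this follows from Lemma A.1(i). For $\Phi<z_0$, (B.1) gives $B(\Phi,z_0)/p\ge p(z_0-\Phi)^2/10$. For $\Phi>10$, we have $F\gtrsim\Phi$.

With probability at least $1/2$, $|\Phi-z_0|\ge|z-z_0|$. So $\psi_1(|z-z_0|)\lesssim\bar F$. Since $\psi_1(\delta+\delta')\le4\psi_1(\delta)+4\psi_1(\delta')$, it follows that $\mathbb E\psi_1(|\Phi-z|)\lesssim\bar F$.

Next, $(W+S)(z,\Phi)\lesssim\psi_1(|\Phi-z|)+F$. For $\Phi\le z$, use Lemma A.1(i). For $0<\Phi-z\le1/p$, use the second bound of (iii). Otherwise use the first bound of (iii), which is $O(\Phi-z)$ if $\Phi\le10$ and $O(\Phi^\kappa)=O(F)$ if $\Phi>10$. Hence
$$M:=(W+S)(z,\Phi)+4F\quad\text{satisfies}\quad\mathbb EM\lesssim\bar F.$$

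*Step 2: waste.* Apply (B.4) with $y=\max(z,\Phi)$. Since $W_k\le B(y\lambda_k,x_k)/p$, we obtain $\sum_kW_k\le M$.

*Step 3: shortage.* Let $\beta_k=B(z\lambda_k,x_k)\mathbf 1\{x_k>z\lambda_k\}$ and $\beta=\sum_{k\ge1}\beta_k$, so that $S_k=f(\beta_k)$. By (B.4) with $y=z$ and subadditivity, $f(\beta)\le M$.

On $\{\Phi\le z\}$ we have $\beta\le\Phi^q/z^p\le z\le3$. So the event $E_k=\{\beta-\beta_k\le3\}$ has probability at least $1/2$, and it is independent of $x_k$.

If $\beta\le6$, then $\sum_kf(\beta_k)\le\beta/p\le4f(\beta)$. If $\beta>6$, at most one $E_k$ occurs. In both cases $\sum_kS_k\mathbf 1_{E_k}\le4f(\beta)$. Therefore $\sum_k\mathbb ES_k\le8\,\mathbb EM$. ∎

### Proof of Theorem 3.1

We use three facts about $A_t$. It is concave in each argument. The map $t\mapsto1-A_t$ is concave and nonnegative on $(0,1)$. Finally, let $\mathcal P,\mathcal Q$ be convex sets with $A_t\le a$ on $\mathcal P\times\mathcal Q$. Then finite mixtures $\bar P$ of $\{P^N:P\in\mathcal P\}$ and $\bar Q$ of $\{Q^N:Q\in\mathcal Q\}$ satisfy
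$$A_t(\bar P,\bar Q)\le a^N.\tag{B.5}$$
Indeed, the conditional laws of the last sample given the others lie in $\mathcal P$ and $\mathcal Q$. Integrate out that sample and use induction.

**Step 1: the lower bound.** Take a $20T$-confusable pair with parameters $v,g,L,t$. Use the uniform prior on the pair and the threshold $w=v-g/2$. A test has $N\le2Tv$ samples, so $A_t(P^N,Q^N)\ge0.9$.

Let $e_P,e_Q$ be its error probabilities. Hölder's inequality, applied to each of the two answers, gives $0.9\le e_P^{1-t}+e_Q^t$. So either $e_P\ge0.01$, or $e_Q^t\ge0.8$ and hence $e_Q\ge e^{-(2+L)/4}$. By Lemma A.1,
$$\ell_k(w,x(P))\gtrsim\psi(v,g),\qquad\ell_k(w,v)\gtrsim\psi(v,g)e^{L/4}.$$
In either case the average risk is $\gtrsim\psi(v,g)$.

**Step 2: separation in a convex class.** Let $\varepsilon=\mathrm{Mod}_k(T)+1/T$, and fix a threshold $w$ and a prior. If $w\le\varepsilon$, always answering *high* has risk at most $\varepsilon$. Otherwise put $g=\max(\varepsilon,\sqrt{\varepsilon w/p})$, so that $\psi(w,g)=\varepsilon$. Let $L=L(w,g)$ and $t=t(w,g)$. We claim that for $P,Q\in\mathcal H_k$,
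$$x(P)\le w-g,\quad x(Q)\ge w\quad\Longrightarrow\quad1-A_t(P,Q)\ge\frac{x(Q)-x(P)}{2Twg}.\tag{B.6}$$

Along $Q_\tau=(1-\tau)P+\tau Q$, the demand is continuous and concave in $\tau$, because the variance is. So it reaches $v=x(P)+g\le w$ at some $\tau\le g/(x(Q)-x(P))$. Since $\psi(v,g)\ge\varepsilon$, the pair $(P,Q_\tau)$ is not $T$-confusable. With $t'=t(v,g)\le t$, this gives
$$\frac1{Tw}\le1-A_{t'}(P,Q_\tau)\le\tau\big(1-A_{t'}(P,Q)\big)\le2\tau\big(1-A_t(P,Q)\big).$$
The last step uses concavity in the order and $t\le1/2$. This proves (B.6).

**Step 3: removing the unknown mean.** Let $N=\lceil6Tw\rceil\le7Tw$. At budget $14T$, a test has at least $2N$ samples. Let $\hat\mu$ be the mean of the first $N$, and set
$$y(P):=Z^{-1}\Big(\int(X-\hat\mu)^2\,dP(X)\Big)^{1/\kappa}\ \ge x(P).$$
For fixed $\hat\mu$, the sublevel sets of $y$ are convex. If $x(P)\le w$, Jensen's inequality gives $\mathbb E_P[y(P)-x(P)]\le w/N\le\varepsilon$. By the Lipschitz bound, we may replace $W(w,x(P))$ by $W(w,y(P))$ at an additive cost $2\varepsilon$. Now condition on the first $N$ samples.

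**Step 4: summing over layers.** Group the distributions with $y(P)\le w$ by $i=\lfloor(w-y(P))/g\rfloor$. Group those with $x(Q)>w$ by $j=\lfloor(x(Q)-w)/g\rfloor$. The remaining distributions have zero loss. In layers $i$ and $j$,
$$W(w,y(P))\le\varepsilon(i+1)^2,\qquad S(w,x(Q))\le2\varepsilon(j+1)^2e^{2(j+1)L}.$$
The first bound follows from Lemma A.1(i). For the second, put $\zeta=pg/w$, so that $\varepsilon=g\min(1,\zeta)$, and use Lemma A.1(iii):

- If $L=\zeta$, then $S\le(j+1)^2g\zeta e^{(j+1)\zeta}$ and $g\zeta\le\varepsilon e^\zeta$.
- Otherwise $\zeta>L=\log(1/w)\ge\log2$, so $g\le2\varepsilon$. Then $S\le(x(Q)/w)^2-1\le(j+1)g/w^2$.

Let $\bar P_i$ and $\bar Q_j$ be the posterior mixtures of the laws of the last $N$ samples within each layer. For $i\ge1$, apply (B.5) and (B.6) to the convex sets $\{P\in\mathcal H_k:y(P)\le w-ig\}$ and $\{Q\in\mathcal H_k:x(Q)\ge w+jg\}$. This gives $A_t(\bar P_i,\bar Q_j)\le e^{-3(i+j)}$.

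The Bayes risk is the integral of the minimum of the two loss-weighted mixture densities. Layer $i=0$ contributes at most $\varepsilon$. For the rest, use $\min(\sum_i\alpha_i,\sum_j\beta_j)\le\sum_{i,j}\alpha_i^{1-t}\beta_j^t$ and $tL\le1$. The Bayes risk is at most
$$\varepsilon+2\varepsilon\sum_{i\ge1,\,j\ge0}(i+1)^2(j+1)\,e^{2(j+1)-3(i+j)}\lesssim\varepsilon.$$
The final statement of the theorem follows from Theorem 2.1. ∎

### Proof of Corollary 3.2

Constants may depend on $r$. Let $h^2=2(1-A_{1/2}(P,Q))$. For $t\le1/2$, concavity in $t$ and Jensen's inequality give
$$t\,h^2\le1-A_t(P,Q)\le t\,\mathrm{KL}(P\|Q).\tag{B.7}$$
Fix an arm, write $m=m_k$ and $\xi=\xi_k$, and measure its observations in units of $\bar\sigma_k$. A distribution of variance $\theta$ then has demand $m\theta^{1/\kappa}$.

**Step 1: variance gaps.** Let $P,Q$ in the class have variances $\theta'<\theta$, and put $\alpha=\min\{1,1/(2\gamma)\}$. We show that
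$$\theta-\theta'\lesssim\theta\,(h^{2\gamma}/\theta)^\alpha.\tag{B.8}$$
For two independent samples, $Y=(X-X')^2/2$ has mean equal to the variance, and $\|Y\|_{r/2}\le2$. The squared Hellinger distance between $P^2$ and $Q^2$ is at most $2h^2$. By Cauchy–Schwarz, any statistic $Y'$ of two samples satisfies
$$|\mathbb E_QY'-\mathbb E_PY'|\le2h\,(\mathbb E_PY'^2+\mathbb E_QY'^2)^{1/2}.$$
For $r\ge4$, take $Y'=Y$. Hölder's inequality gives $\mathbb EY^2\lesssim\theta^{2-1/\gamma}$ under both laws. For $r\le4$, take $Y'=\min(Y,K)$ with $K=h^{-4/r}$. Then $\theta-\theta'\lesssim hK^{1-r/4}+K^{1-r/2}\lesssim h^{2\gamma}$. Both cases give (B.8).

**Step 2: bounding the modulus.** For a $(T/392)$-confusable pair, (B.7) gives $h^2\lesssim(2+L)/(Tv)$. Note that $\alpha(\gamma+\kappa)\ge1$.

In (a), let $\nu=v/m$ and $\nu_*=(\Lambda/(Tm))^{\gamma/(\gamma+\kappa)}$. If $\nu\le\nu_*$, then $g\le m\nu_*$. Otherwise $v\ge1/T$, so $L\le\Lambda$, and (B.8) gives
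$$g/v\le1-\theta'/\theta\lesssim(\nu_*/\nu)^{\alpha(\gamma+\kappa)}\le\nu_*/\nu.$$
In both cases $\psi(v,g)\le g\lesssim m\min(1,\nu_*)$.

In (b), we have $h^2\lesssim\xi s/\theta$ and $\theta\ge s$. So (B.8) gives $g\lesssim ms(\xi^\gamma/s)^\alpha$, which is the stated summand.

Each of these bounds is $\gtrsim1/T$, so the rounding term is absorbed.

**Step 3: the upper bounds.** The classes are convex but not dominated, so we discretize. Let $1/\eta$ be an integer. Round each observation of arm $k$ at random to an adjacent point of $\eta\bar\sigma_k\mathbb Z$, preserving its conditional mean. The variance increases by an amount in $[0,\eta^2\bar\sigma_k^2/4]$.

The rounded law lies in the class of laws on this lattice with $\|X\|_r\le(1+\eta)\bar\sigma_k$ and variance at least $s\bar\sigma_k^2$. These classes are convex and dominated, and have the same weights $m_k$. Theorem 3.1 and Step 2 apply to them.

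Run the resulting policy on the rounded data. The true risk is no larger than the rounded risk, and the two oracle risks differ by $o(1)$ uniformly as $\eta\to0$. This proves the upper bounds.

**Step 4: the lower bounds.** By Theorems 2.1 and 3.1, $\mathcal V_T\gtrsim\sum_k\mathrm{Mod}_k(40T)$, with no need for domination. By (B.7), a pair is $40T$-confusable if
$$40\,Tv\,\mathrm{KL}(P\|Q)\le2+L.\tag{B.9}$$
Let $\Pi_\delta$ put mass $\delta/2$ at each of $\pm\delta^{-1/r}$ and the rest at $0$. It has $\|X\|_r=1$ and variance $\delta^\gamma$. Let $\Pi_0$ be the point mass at $0$, and let $c$ be a small constant.

In (a), take $P=\Pi_0$ and $Q=\Pi_\delta$, where $\delta^{1+\gamma/\kappa}=c\min\{1,\Lambda/(Tm)\}$. Then $\psi(v,g)=v\asymp m\min(1,\nu_*)$. Moreover
$$v\le(\log T/T)^{\gamma/(\gamma+\kappa)}\le T^{-\gamma/6},$$
so $L\ge\gamma\Lambda/6$. Since $\mathrm{KL}(P\|Q)\le2\delta$ and $Tv\delta\le c\Lambda$, condition (B.9) holds.

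In (b), condition (B.9) holds whenever both variances lie in $[s,2s]$ and $\mathrm{KL}(P\|Q)\le\xi/80$.

- For $r\le4$, let $P$ be uniform on $\{\pm\sqrt s\}$. Let $Q=(1-\delta)P+\delta\,\mathrm{Unif}\{\pm(2\delta)^{-1/r}\}$, with $\delta=c\xi$. The divergence is at most $2\delta$. The variance gap is of order $\xi^\gamma$ and at most $s$.
- For $r\ge4$, let $Q=\Pi_\delta$ with $\delta^\gamma=3s/2$. Let $P=(1-\tau)Q+\tau\Pi_0$, with $\tau=c\sqrt{\xi/\delta}\le1/3$. Then $\mathrm{KL}(P\|Q)\le\chi^2(P\|Q)\le4c^2\xi$. The variance gap is $3s\tau/2\asymp s^{1-1/(2\gamma)}\sqrt\xi$.

Both pairs lie in the class and give the stated summands. ∎

### Proof of Proposition 3.3

Let $P_0$ be uniform on $[-1,1]$. For $j\ge1$, let $U_j$ be $P_0$ conditioned on the $j$-th binary digit of $|X|$ being zero. Set
$$Q_j=(1-2^{-j})U_j+2^{-j}\,\mathrm{Unif}\{\pm a_j\},$$
where $a_j$ makes the variance equal to $1$. Let $\mathcal H=\{P_0,Q_1,Q_2,\dots\}$.

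Only the pairs $(P_0,Q_j)$ have a positive gap. They have $v=1/d$ and $A_t\le2^{t-1}\le2^{-1/2}$. So none is $T$-confusable when $T\ge4d$.

Fix $N$. Under $P_0^N$, the densities $dU_j^N/dP_0^N$ are independent and identically distributed, with mean $1$. By the law of large numbers, the average of $Q_j^N$ over $J<j\le2J$ tends to $P_0^N$ in total variation as $J\to\infty$.

Put half of the prior on $P_0$ and spread the rest evenly over these $Q_j$. Take $w=0.8/d$, and note that $x(P_0)\le0.6/d$. By Lemma A.1, both errors cost $\gtrsim1/d$. Hence $\mathrm{VTC}_k(2T)\gtrsim1/d$ for every $T$, and Theorem 2.1 gives $\mathcal V_T\ge c$.

Adding the Gaussians leaves $\bar\sigma_k=1$ and cannot decrease $\mathcal V_T$. The VLC minimizes a worst-case KL ratio over selections of one distribution for each nearby variance. Below variance $1$, the only non-Gaussian choice is $P_0$, and every nondegenerate Gaussian has infinite divergence from it. So the Gaussian selection is optimal, and the VLC keeps its Gaussian value. ∎
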